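# Lazy Updates for Non-Separable Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

On sparse data, variance reduction methods are fast because a step costs only as much as the nonzeros of one sample. The lazy updates that make this possible rely on the regularizer being separable, or nearly so. We remove this restriction for two large families. The first contains total variation on an arbitrary graph, the graph-guided fused lasso and overlapping $\ell_\infty$ group norms. The second is the sorted $\ell_1$ norm with arbitrary weights.

Consider $n$ samples of sparsity $s$, condition number $\kappa$, and a regularizer whose description is no larger than the data. We reach high accuracy in time $ns+s\sqrt{n\kappa}$, up to a subpolynomial factor. This is the accelerated bound known for separable regularizers, and it improves the previous bounds for these problems by a factor as large as $n^{1/2-o(1)}$. For the sorted $\ell_1$ norm and the one-dimensional fused lasso, the extra factor is polylogarithmic. Our method tracks the proximal point only coarsely. We also show that tracking it exactly for the sorted $\ell_1$ norm, at any truly sublinear cost per step, would refute the $(\min,+)$-convolution conjecture.

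## 1 Introduction

We study the regularized finite-sum problem

$$x^*=\arg\min_{x\in\mathbb R^d}\Big\{F(x)=\frac1n\sum_{i=1}^n f_i(x)+\frac\mu2\|x\|^2+g(x)\Big\}.\tag{1}$$

Each $f_i$ is convex and $L_i$-smooth. It depends only on a set $S_i$ of $s_i\ge1$ coordinates, and its gradient costs $O(s_i)$ time. The standard example is a linear model $f_i(x)=\ell_i(a_i^\top x)$ with sparse features $a_i$. The regularizer $g$ is convex and non-smooth.

For the discussion, let $s_i=s$, $L_i=L$ and $\kappa=L/\mu$. Accelerated variance reduction solves (1) with $\tilde O(n+\sqrt{n\kappa})$ component gradients. Each step also applies the proximal map of $g$, which touches all $d$ coordinates. If $g$ is separable, the work on a coordinate can wait until a sample needs it, and the total time is $\tilde O(ns+s\sqrt{n\kappa})$ (Shalev-Shwartz & Zhang, 2016).

Structured regularizers break this argument. Under total variation or the sorted $\ell_1$ norm, changing one input of the proximal map can change every output. Mini-batches spread the cost $T_g$ of that map over many samples. However, the resulting bounds still charge for $\sqrt{\kappa_F}$ evaluations of it, where $\kappa_F\le\kappa$ is the condition number of the averaged loss. One feature shared by all samples can already make $\kappa_F$ comparable to $\kappa$. To our knowledge, it has been open whether the separable running time can be attained for such regularizers.

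We show that it can, up to subpolynomial factors. Let $m$ be the number of terms in $g$, such as the number of edges for total variation, and put

$$N=\sum_i s_i+d+m,\qquad K=\frac1{n\mu}\sum_i s_iL_i .$$

Thus $N$ is the input size, and $K=s\kappa$ in the uniform case. Our contributions are the following.

- We solve (1) to high accuracy in time $(N+\sqrt{NK})\,N^{o(1)}$ for every *network regularizer* (Section 2). No spectral or structural property of the graph enters the bound. When $K\le N$, the time is almost linear in the input size.
- For the sorted $\ell_1$ norm and the one-dimensional fused lasso, elementary data structures give time $\tilde O(N+\sqrt{NK})$.
- Both results follow from one reduction. It shows that dual coordinate ascent keeps its linear rate when the regularizer is handled only up to a coarse $\ell_\infty$ certificate, and that the work of maintaining the certificate can be charged to progress in the dual.
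- We prove a conditional lower bound of $d^{1-o(1)}$ per operation for exact lazy updates of the sorted $\ell_1$ proximal map.

| Method | Time | Example |
|---|---|---|
| SAGA (Defazio et al., 2014) | $(n+\kappa)(s+T_g)$ | $n^2$ |
| Accelerated proximal gradient | $\sqrt{\kappa_F}\,(ns+T_g)$ | $n^{3/2}$ |
| Mini-batch Katyusha (Allen-Zhu, 2018) | $ns+s\sqrt{n\kappa}+\sqrt{\kappa_F}\,T_g$ | $n^{3/2}$ |
| This paper | $ns+s\sqrt{n\kappa}$ | $n$ |

*Table 1. Bounds for $d+m=O(ns)$, omitting $N^{o(1)}$ factors. In the example, $s=O(1)$ and $d,m,\kappa,\kappa_F=\Theta(n)$, and the earlier methods are given a linear-time proximal map.*

**Related Work.** Lazy updates are known for $\ell_1$ and elastic-net penalties in online learning (Langford et al., 2009; Lipton & Elkan, 2015) and in variance reduction (Konečný et al., 2016; Murata & Suzuki, 2017). Tan et al. (2020) allow any separable regularizer, and Pedregosa et al. (2017) allow block-separable ones. Duchi et al. (2008) give sparse updates for the $\ell_1$ ball, whose coordinates interact through a single scalar.

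Splitting methods handle graph and overlapping-group penalties (Suzuki, 2014; Zheng & Kwok, 2016). The closest to our goal is that of Pedregosa et al. (2019), which also has sparse steps. The general rates of these methods are sublinear. Their linear rates need further hypotheses, such as a smooth proximal term, a rank condition or local growth, and depend on the associated constants.

A single proximal step for a network regularizer is a flow problem (Chambolle & Darbon, 2009; Mairal et al., 2011), and convex flow problems can be solved in almost-linear time (Chen et al., 2022). Problem (1) is not a flow problem, since the $f_i$ are arbitrary. We use the power barrier and cycle steps of Chen et al. (2022), and the dynamic data structure of Chen et al. (2024). Charging dynamic flow updates to one potential goes back to van den Brand et al. (2023), who treat edge insertions. Our analysis of a dual step follows Shalev-Shwartz & Zhang (2013), and our outer loop is the accelerated proximal point method (Frostig et al., 2015; Lin et al., 2015). The new ingredient is the certificate that lets stochastic steps and regularizer updates share one potential.

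## 2 Framework: Dual Updates with a Lazy Tracker

**Regularizers.** A *network regularizer* with $m$ terms is a function

$$g(x)=a^\top x+\min_{x_{d+1},\dots,x_{d'}}\ \sum_{e=1}^m\rho_e\big(\sigma_ex_{j_e}-\sigma'_ex_{k_e}-c_e\big),\qquad \rho_e(t)=\max\{u_et,-l_et\}.\tag{2}$$

Here $u_e,l_e>0$, $\sigma_e,\sigma'_e\in\{\pm1\}$, $j_e,k_e\in\{0,\dots,d'\}$ and $x_0=0$. We call $x_{d+1},\dots,x_{d'}$ auxiliary variables. The class is closed under sums and positive scaling.

It directly contains the $\ell_1$ norm, weighted total variation on any graph, signed fusion terms $|x_j\pm x_k|$, and order penalties $(x_j-x_k)_+$. Further examples come from the standard quantile identity, valid for $1\le k<r$:

$$\min_\theta\sum_{i=1}^r\max\Big\{\big(1-\tfrac kr\big)(t_i-\theta),\,-\tfrac kr(t_i-\theta)\Big\}=(\text{sum of the }k\text{ largest }t_i)-\frac kr\sum_it_i .$$

Applied to the numbers $\pm x_j$, $j\in G$, it expresses $\|x_G\|_\infty$ and the top-$k$ norm of $x_G$ with $2|G|$ terms. Applied separately to $x_G$ and $-x_G$, it gives the hypergraph total variation term $\max_Gx-\min_Gx$. The groups may overlap arbitrarily.

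The *sorted $\ell_1$ norm* (SLOPE; Bogdan et al., 2015) is $g(x)=\sum_k\lambda_k|x|_{(k)}$, where $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $|x|_{(k)}$ is the $k$-th largest magnitude. For it we set $m=d$.

**Conventions.** We count arithmetic operations on real numbers. A quantity is *tame* if its magnitude is at most $\exp(\log^{O(1)}N)$. As is usual for high-accuracy flow algorithms, we assume that the following are tame:

- $L_i$, $\mu$, $1/\mu$ and $\|\nabla f_i(0)\|$;
- the coefficients of $g$, together with $1/u_e$ and $1/l_e$;
- the reciprocals of the target accuracy and of the failure probability.

The notation $\tilde O$ hides powers of $\log N$, and therefore logarithms of tame quantities. We take $N$ to be larger than a suitable constant.

**The inner problem.** Section 3.2 reduces (1) to problems of the form

$$x^\circ=\arg\min_x\Big\{P(x)=\sum_i\phi_i(x)+\tfrac12\|x-b\|^2+h(x)\Big\}.\tag{3}$$

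Here $\phi_i$ is convex and $\beta_i$-smooth, depends only on $S_i$, and satisfies $\phi_i(0)=0$. Moreover $\sum_is_i\beta_i\le N$, the vectors $b$ and $\nabla\phi_i(0)$ are tame, and $h$ is a positive multiple of $g$ with the linear term removed.

We keep a dual vector $\alpha_i$ supported on $S_i$ for each sample, and set $v=b-\sum_i\alpha_i$. Proximal dual coordinate ascent would read the coordinates of $\mathsf{prox}_h(v)$. We ask for less. Call $(z,\psi)$ a *minorant* if $h(y)\ge\langle z,y\rangle-\psi$ for all $y$, and associate with it

$$x=v-z,\qquad \Psi=\tfrac12\|x\|^2+\psi .$$

**Definition (Tracker).** A tracker with *slack* $\Gamma$ stores $v$ and a resolution $\tau$. It also represents, possibly implicitly, a minorant $(z,\psi)$ and a vector $\tilde x$. Initially $\tau=\tau_0$, $z=0$ and $\psi\le\Gamma\tau_0^2$. It has three operations:

- $\mathrm{Read}(j)$ returns $\tilde x_j$.
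- $\mathrm{Move}(\Delta)$ adds a sparse vector $\Delta$ to $v$.
- $\mathrm{Reset}(\tau)$ starts a new *stage*, with a resolution no larger than the previous one.

After a Move or Reset, the tracker may change its minorant without increasing $\Psi$. It must end in a state for which some *witness* $y\in\mathbb R^d$ satisfies

$$\|\tilde x-x\|_\infty\le\tau,\qquad\|\tilde x-y\|_\infty\le\tau,\qquad h(y)-\langle z,y\rangle+\psi\le\Gamma\tau^2.\tag{4}$$

The tracker has *overhead* $\chi$ if a stage takes time at most

$$\chi\cdot\big(N+\mathrm{Ops}+\mathrm{Len}/\tau+\mathrm{Drop}/\tau^2\big).\tag{5}$$

Here $\mathrm{Ops}$ counts the coordinates read or moved, $\mathrm{Len}=\sum\|\Delta\|_1$, and $\mathrm{Drop}$ is the total decrease of $\Psi$ caused by changes of the minorant. The tracker is given tame upper bounds on $\Psi$, $\tau$ and $1/\tau$, and only has to work while they hold.

The witness is never computed. All our trackers have $\Gamma=\tilde O(N)$, so we may assume $\Gamma\le N^2$.

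Put $w_i=1+\beta_i$, $W=\sum_iw_i$ and $\theta_i=1/(2w_i)$. Note that $W\le\sum_is_iw_i\le2N$.

> **Algorithm 1: Dual coordinate ascent with a lazy tracker**
>
> **Input:** problem (3) and an accuracy $\varepsilon'$.
>
> 1. Set $\alpha_i=\nabla\phi_i(0)$ and $v=b-\sum_i\alpha_i$. Start the tracker with a tame $\tau_0\ge1$ such that $\tau_0^2\ge\frac12\|v\|^2+|h(0)|$.
> 2. For $\tau=\tau_0,\tau_0/2,\dots$, ending with the first $\tau\le\varepsilon'/(5N)$, call $\mathrm{Reset}(\tau)$ and repeat $T=\lceil6W\rceil$ times:
>    - Draw $i$ with probability $w_i/W$, and read $\tilde x$ on $S_i$.
>    - Set $\delta_i=\nabla\phi_i(\tilde x)-\alpha_i$.
>    - Set $\alpha_i\leftarrow\alpha_i+\theta_i\delta_i$, and call $\mathrm{Move}(-\theta_i\delta_i)$.
> 3. Return $\tilde x$.

Different regularizers use the freedom in (4) in different ways.

- For separable $h$, one can take $\tilde x=x=y=\mathsf{prox}_h(v)$. This recovers proximal dual coordinate ascent.
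- For the sorted $\ell_1$ norm, we keep $x=y=\mathsf{prox}_h(v)$ but compute $\tilde x$ from a rounded copy of $v$.
- For network regularizers, we do not require $\tilde x$ to be within $O(\tau)$ of $\mathsf{prox}_h(v)$ in every coordinate. The minorant is a flow, which is changed only when a cycle gives a definite gain.

## 3 Theoretical Analysis and Lazy Update Algorithms

We first analyze Algorithm 1 for any tracker and accelerate it. We then construct the trackers and state the resulting running times. Proofs are in the appendix.

### 3.1 Convergence and cost of the inner method

Let $\phi_i^*$ be the conjugate of $\phi_i$ on $\mathbb R^{S_i}$. Define the Fenchel gaps and the Lyapunov function by

$$G_i(y)=\phi_i(y)+\phi_i^*(\alpha_i)-\langle\alpha_i,y\rangle\ge0,\qquad \mathcal E=P(x^\circ)+\sum_i\phi_i^*(\alpha_i)+\Psi-\tfrac12\|b\|^2 .$$

The first lemma shows that $\mathcal E$ controls the error, and that the gaps at a witness control $\mathcal E$.

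**Lemma 1.** *We always have $\mathcal E\ge\frac12\|x-x^\circ\|^2$. If $y$ is a witness, then $\mathcal E\le\sum_iG_i(y)+(\Gamma+2d)\tau^2$.*

A random step removes a fraction of these gaps, although it sees only $\tilde x$.

**Lemma 2.** *Let $M=9N+\Gamma$ and $D_i^2=\|\delta_i\|^2/\beta_i$. Let $\mathcal E'$ be the value of $\mathcal E$ after a step changes $\alpha_i$ and $v$, but before the tracker changes its minorant. Then $\mathcal E'\le\mathcal E+s_i\tau^2$. Conditionally on the past,*

$$\mathbb E\Big[\mathcal E'+\frac{\theta_iD_i^2}{16}\Big]\le\Big(1-\frac1{2W}\Big)\mathcal E+\frac{M\tau^2}{2W}.$$

The lemma allows a resolution with $\tau^2$ of order $\mathcal E/M$. At that resolution, a whole stage has only $O(M)$ units of $\tau^2$ to gain, and $v$ travels only $O(M)$ units of $\tau$ in expectation. These are the two quantities charged in (5).

**Theorem 3.** *With a tracker of slack $\tilde O(N)$ and overhead $\chi\ge1$, Algorithm 1 returns $\tilde x$ with $\mathbb E\|\tilde x-x^\circ\|^2\le\varepsilon'^2$ in expected time $\tilde O(\chi N)$.*

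### 3.2 Acceleration

Set $\nu=\mu(1+K/N)$. Up to an additive constant, the function $\big(F(x)+\frac\nu2\|x-\bar x\|^2\big)/(\mu+\nu)$ has the form (3), with

$$\phi_i=\frac{f_i-f_i(0)}{n(\mu+\nu)},\qquad b=\frac{\nu\bar x-a}{\mu+\nu},\qquad h(x)=\frac{g(x)-a^\top x}{\mu+\nu}.$$

Here $a=0$ for the sorted $\ell_1$ norm. We have $\sum_is_i\beta_i=K\mu/(\mu+\nu)\le N$, as required. So Algorithm 1 implements a proximal point step on $F$.

**Theorem 4.** *Suppose that this $h$ has a tracker of slack $\tilde O(N)$ and overhead $\chi$. Then in expected time $\tilde O\big(\chi(N+\sqrt{NK})\big)$ we can find a point $x$ that, with probability at least $1-\delta$, satisfies $\|x-x^*\|\le\varepsilon$ and $F(x)-F(x^*)\le\varepsilon$.*

### 3.3 Lazy update for network regularizers

We use the following published result. It is the fully dynamic minimum-ratio cycle data structure of Chen et al. (2024), in its solver form, where the flow is stored in dynamic trees as in Chen et al. (2022). Circulations may have either sign on an arc.

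**Theorem 5 (Chen et al., 2024).** *There are a factor $\chi_0=N^{o(1)}$, $\chi_0\ge1$, and a deterministic data structure with the following properties. It stores a directed multigraph with $O(N)$ arcs and a circulation $\xi$. Each arc has a gradient $\gamma_e$ and a length $\omega_e>0$, with $\gamma_e$, $\omega_e$ and $1/\omega_e$ tame. For parameters $q,\eta\in[N^{-o(1)},1]$, it supports two operations.*

- *$\mathrm{Refresh}(e)$ returns $\xi_e$ and lets the caller replace $\gamma_e$ and $\omega_e$.*
- *$\mathrm{Push}$ has one of two outcomes. It may certify that $\gamma^\top\Delta\ge-\chi_0q\sum_e\omega_e|\Delta_e|$ for every circulation $\Delta$. Otherwise it adds to $\xi$ a circulation $\Delta$ with $\gamma^\top\Delta=-q\eta$ and $\sum_e\omega_e|\Delta_e|\le\eta$. It then reports a set of arcs containing every $e$ whose flow has changed by more than $\eta/\omega_e$ since its last refresh.*

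*If reported arcs are refreshed at once, then initialization and $k$ operations take time $(N+k)N^{o(1)}$, including the reports and the refreshes they cause.*

A flow with $-l_e<\xi_e<u_e$ gives a minorant of $h$. We add a barrier of weight $\tau^2$ to its cost, and join every feature to node $0$ by an arc of length $1/\tau$. A Move then changes only the gradients of a few of these arcs. Each successful Push lowers $\Psi$ by $\tau^2N^{-o(1)}$. When Push fails, shortest-path potentials provide the witness.

**Theorem 6.** *Let $h$ have the form (2) with $a=0$ and all $\sigma_e=\sigma'_e=1$. Then $h$ has a tracker of slack $\tilde O(m)$ and overhead $N^{o(1)}$.*

On a path, Theorem 5 can be replaced by a segment tree.

**Proposition 1.** *The fused lasso $h(x)=\sum_ju_j|x_j-x_{j+1}|+\sum_ju'_j|x_j|$ has a tracker of slack $\tilde O(d)$ and overhead $\tilde O(1)$.*

### 3.4 Lazy update for the sorted $\ell_1$ norm

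Changing one coordinate can shift the ranks of all the others, and so change the weight that each receives. This makes exact lazy updates hard.

**Proposition 2.** *Let $g$ be a sorted $\ell_1$ norm, and let its weights and the entries of $v$ be polynomially bounded integers. Suppose that, for some $c\in(0,1)$, a data structure with preprocessing time $O(d^{2-c})$ supports both of the following in amortized time $O(d^{1-c})$: changing one entry of $v$, and reading one entry of $\mathsf{prox}_g(v)$ to within $1/(3d)$. Then the $(\min,+)$-convolution of two polynomially bounded integer sequences of length $d$ can be computed in time $O(d^{2-c}\log d)$.*

Such a convolution algorithm is conjectured not to exist (see Cygan et al., 2019). The reduction relies on moves that are very long compared with the accuracy, whereas (5) lets us pay for length. If $v$ lies on a grid and an entry moves by one grid unit, ties can be broken so that only one position of the sorted array changes.

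**Theorem 7.** *Every sorted $\ell_1$ norm has a tracker of slack $0$ and overhead $\tilde O(1)$.*

### 3.5 Total running time

**Theorem 8 (Main result).** *Under the conventions of Section 2, problem (1) can be solved to accuracy $\varepsilon$, in both distance and objective value, with probability at least $1-\delta$. The expected time is*

- *$(N+\sqrt{NK})\,N^{o(1)}$ for every network regularizer;*
- *$\tilde O(N+\sqrt{NK})$ for the one-dimensional fused lasso and for every sorted $\ell_1$ norm.*

The usual regularization argument covers problems without a ridge term.

**Corollary 1.** *Let $\mu=0$, and suppose that (1) has a minimizer of norm at most $R$, where $R\ge1$ is known and tame. Then Theorem 8 holds for the objective value with $K=\frac{R^2}{n\varepsilon}\sum_is_iL_i$.*

## 4 Conclusions and Discussions

Separability is not needed for variance reduction to run at the speed that sparse data allows. For network regularizers and sorted $\ell_1$ norms, it is enough to maintain a coarse certificate and to pay for its maintenance out of the dual progress.

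The results are asymptotic. In particular, the $N^{o(1)}$ factor for general graphs comes from a data structure that is not currently practical. Isotropic total variation and overlapping Euclidean group norms are not of the form (2), and we do not know whether they have efficient trackers.

## A Appendix

### A.1 Proof of Lemma 1

Since $\sum_i\alpha_i+z=b-x$, expanding the squares gives, for every $y$,

$$\mathcal E+P(y)-P(x^\circ)=\sum_iG_i(y)+\big[h(y)-\langle z,y\rangle+\psi\big]+\tfrac12\|y-x\|^2 .$$

All terms on the right are nonnegative, so taking $y=x^\circ$ proves the first claim. For the second, use $P(y)\ge P(x^\circ)$ and (4), which also gives $\|y-x\|_\infty\le2\tau$. ∎

### A.2 Proof of Lemma 2

Fix $i$ and drop it from the notation. Put $e^2=\beta s\tau^2$. By (4), both $|\langle\delta,\tilde x-x\rangle|$ and $|\langle\delta,\tilde x-y\rangle|$ are at most $\|\delta\|\sqrt s\,\tau=De$.

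The step replaces $x$ by $x-\theta\delta$, and $\phi^*$ is $1/\beta$-strongly convex. Hence

$$\mathcal E'-\mathcal E\le\theta\big[\phi^*(\alpha+\delta)-\phi^*(\alpha)\big]-\frac{\theta(1-\theta)}2D^2-\theta\langle\delta,x\rangle+\frac{\theta^2\beta}2D^2 .$$

Because $\alpha+\delta=\nabla\phi(\tilde x)$, the bracket equals $\langle\delta,\tilde x\rangle-G(\tilde x)$. Using $\theta(1+\beta)=\frac12$ and $De\le D^2/8+2e^2$, we get

$$\mathcal E'-\mathcal E\le\theta\Big[-G(\tilde x)+De-\frac{D^2}4\Big]\le-\theta\Big[G(\tilde x)+\frac{D^2}8-2e^2\Big].\tag{A1}$$

In particular, $\mathcal E'-\mathcal E\le2\theta e^2\le s\tau^2$.

The function $G$ is $\beta$-smooth, depends only on $S$, and has gradient $\delta$ at $\tilde x$. So the witness satisfies

$$G(y)\le G(\tilde x)+De+\frac{e^2}2\le G(\tilde x)+\frac{D^2}{16}+\frac92e^2 .$$

Substituting into (A1) gives

$$\mathcal E'-\mathcal E+\frac{\theta_iD_i^2}{16}\le-\theta_i\Big[G_i(y)-\frac{13}2e_i^2\Big].$$

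The witness is fixed before $i$ is drawn, and $(w_i/W)\theta_i=1/(2W)$. Also $\sum_ie_i^2\le N\tau^2$. By Lemma 1, the expectation of the right side is at most

$$-\frac1{2W}\Big[\mathcal E-\big(\Gamma+2d+\tfrac{13}2N\big)\tau^2\Big]\le-\frac{\mathcal E-M\tau^2}{2W}.\qquad∎$$

### A.3 Proof of Theorem 3

*The bounds given to the tracker.* We have $\phi_i^*\ge-\phi_i(0)=0$, with equality at the initial $\alpha_i$. Thus $\Psi$ is at most its initial value plus the net increase of $\mathcal E$.

The initial value is at most $(1+N^2)\tau_0^2$. A stage has $T\le14N$ steps, each of which raises $\mathcal E$ by at most $N\tau^2$, and the tracker never raises it. By induction over the operations,

$$\Psi\le Z:=21N^2\tau_0^2\tag{A2}$$

at all times. The numbers $Z$, $\tau$ and $1/\tau$ have tame bounds that do not depend on $\Gamma$.

*Accuracy.* We claim that $\mathbb E\,\mathcal E\le8M\tau^2$ just before the stage with resolution $\tau$. Initially, $P(x^\circ)\le P(0)$ gives

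$$\mathcal E\le h(0)+\tfrac12\|v\|^2+\psi\le(1+\Gamma)\tau_0^2 .$$

If the claim holds before a stage, Lemma 2 shows that after it

$$\mathbb E\,\mathcal E\le\exp(-3)\cdot8M\tau^2+M\tau^2\le2M\tau^2=8M(\tau/2)^2 .$$

This proves the claim. After the last stage, Lemma 1, (4) and $M\le2N^2$ give

$$\mathbb E\|\tilde x-x^\circ\|^2\le4\,\mathbb E\,\mathcal E+2d\tau^2\le9M\tau^2\le\varepsilon'^2 .$$

*Time.* Sum Lemma 2 over a stage, keeping the decreases made by the tracker. Since $\mathcal E\ge0$ and $T\le7W$,

$$\mathbb E\Big[\mathrm{Drop}+\frac1{16}\sum_{\text{steps}}\theta_iD_i^2\Big]\le8M\tau^2+\frac{TM\tau^2}{2W}\le12M\tau^2 .$$

Next, $\mathbb E\sum_{\text{steps}}s_i=T\sum_is_iw_i/W\le14N$. This bounds $\mathrm{Ops}$ and the cost of the gradients. Finally, each Move satisfies

$$\frac{\theta_i\|\delta_i\|_1}\tau\le\frac{\theta_iD_i\sqrt{\beta_is_i}}\tau\le\frac{\theta_iD_i^2}{2\tau^2}+\frac{s_i}4 ,$$

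so $\mathbb E\,\mathrm{Len}/\tau=O(M)$. By (5), a stage takes expected time $\tilde O(\chi N)$. There are $\tilde O(1)$ stages. ∎

### A.4 Proof of Theorem 4

Let $\Phi(\bar x)=\min_x\{F(x)+\frac\nu2\|x-\bar x\|^2\}$, and put $\vartheta=\sqrt{\mu/(\mu+\nu)}=(2+K/N)^{-1/2}$. The Moreau envelope $\Phi$ is $\nu$-smooth and $\nu\vartheta^2$-strongly convex, and its minimizer is $x^*$. The minimum defining $\Phi(\bar x)$ is attained at $\bar x-\nabla\Phi(\bar x)/\nu$.

Start from $x^0=x^{-1}=0$. Let $x^{t+1}$ be the output of Algorithm 1 for

$$\bar x=x^t+\frac{1-\vartheta}{1+\vartheta}(x^t-x^{t-1}).$$

This is Nesterov's method on $\Phi$ with inexact steps. From any pair $(x^t,x^{t-1})$, an exact step multiplies the standard potential

$$V_t=\Phi(x^t)-\Phi(x^*)+\frac{\nu\vartheta^2}2\Big\|x^{t-1}+\frac{x^t-x^{t-1}}\vartheta-x^*\Big\|^2$$

by at most $1-\vartheta$ (see Bansal & Gupta, 2019).

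The square root of the quadratic term is $\sqrt{\nu/2}$-Lipschitz in $x^t$. So is $\sqrt{\Phi(x^t)-\Phi(x^*)}$, because $\|\nabla\Phi\|^2\le2\nu(\Phi-\Phi(x^*))$. Hence $\sqrt{V_t}$ is $\sqrt\nu$-Lipschitz in $x^t$. If every step has error at most $\varepsilon_1$, then

$$\sqrt{V_{t+1}}\le(1-\vartheta/2)\sqrt{V_t}+\sqrt\nu\,\varepsilon_1 .$$

Since $V_0\le\nu\|x^*\|^2$, it follows that

$$\|x^t-x^*\|\le\frac{\sqrt2}\vartheta\Big(\exp(-\vartheta t/2)\|x^*\|+\frac{2\varepsilon_1}\vartheta\Big).\tag{A3}$$

The function $g$ has a tame Lipschitz constant. Therefore $\|x^*\|$ is tame, and so is the Lipschitz constant of $F$ on the unit ball around $x^*$. Both conclusions thus hold after $J=\tilde O(1/\vartheta)$ steps, for some $\varepsilon_1$ with $1/\varepsilon_1$ tame.

Run Algorithm 1 with $\varepsilon'=\varepsilon_1\sqrt{\delta/J}$. Abort if the norm of an iterate exceeds the tame bound implied by (A3), so that every call has a tame center. By Markov's inequality and a union bound, all errors are at most $\varepsilon_1$ with probability at least $1-\delta$. In that case no abort occurs. The expected time is $\tilde O(\chi N/\vartheta)=\tilde O(\chi(N+\sqrt{NK}))$. ∎

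### A.5 Proof of Theorem 6

**The graph.** Take nodes $0,\dots,d'$. Add a *term arc* $e=(j_e,k_e)$ for every term, and a *feature arc* $(0,j)$ for every $1\le j\le d$. Terms with $j_e=k_e$ are constant and can be discarded.

We maintain a circulation $\xi$, initially zero, with $-l_e<\xi_e<u_e$ on term arcs. Let $z_j$ be the flow on the feature arc $(0,j)$.

For node values $y$ with $y_0=0$, put $t_e=y_{j_e}-y_{k_e}-c_e$. Flow conservation gives

$$\sum_e\xi_et_e=\langle z,y\rangle-c^\top\xi,\tag{A4}$$

where the sum and $c^\top\xi$ run over term arcs, and $\langle z,y\rangle$ runs over features. Since $\rho_e(t)\ge\xi_et$, the pair $(z,\psi)$ is a minorant whenever $\psi\ge c^\top\xi$.

**The potential.** Let $p\in(0,1]$ be an exponent fixed below. For a term arc with flow $\xi$, define

$$R=u+l,\qquad r^+=u-\xi,\qquad r^-=l+\xi,\qquad\omega^\pm=\frac{(R/r^\pm)^p}{r^\pm},$$

$$B(\xi)=\frac1p\big[(R/r^+)^p+(R/r^-)^p\big],\qquad\omega(\xi)=\omega^++\omega^- .$$

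Then $\omega^\pm\ge1/r^\pm$ and $B'=\omega^+-\omega^-$. Also

$$0\le B''=(1+p)\Big(\frac{\omega^+}{r^+}+\frac{\omega^-}{r^-}\Big)\le2\omega^2 .$$

Set $\psi=c^\top\xi+\tau^2\sum_eB_e(\xi_e)$. Then $\Psi/\tau^2$ is a sum of arc costs $C_e(\xi_e)$:

- On a term arc, $C_e(\xi)=c_e\xi/\tau^2+B_e(\xi)$.
- On the feature arc $(0,j)$, $C_e(\xi)=(v_j-\xi)^2/(2\tau^2)$. For this arc we define $\omega(\xi)=1/\tau$.

Suppose that $\omega(\tilde\xi)|\xi-\tilde\xi|\le1/10$, where $\tilde\xi$ is a feasible flow value. On a term arc, both $r^+$ and $r^-$ then change by a factor in $[0.9,1.1]$. So $\xi$ is feasible, and $\omega(\xi)/\omega(\tilde\xi)\in[1.1^{-2},0.9^{-2}]$. Consequently, on every arc,

$$\omega(\tilde\xi)\le1.21\,\omega(\xi),\qquad|C'(\xi)-C'(\tilde\xi)|\le4\,\omega(\tilde\xi)^2|\xi-\tilde\xi|.\tag{A5}$$

**The operations.** Use Theorem 5 with $q=1/(10\chi_0)$ and $\eta=q/16$. Whenever an arc is refreshed, record its flow as $\tilde\xi_e$, and set $\gamma_e=C_e'(\tilde\xi_e)$ and $\omega_e=\omega(\tilde\xi_e)$. Reported arcs are refreshed at once. Thus $\omega_e|\xi_e-\tilde\xi_e|\le\eta$ holds before every Push.

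Read returns $\tilde x_j=v_j-\tilde\xi_{(0,j)}$. Move changes $v$ and refreshes the affected feature arcs. Reset rebuilds the data structure at the current flow with the new $\tau$; this cannot increase $\Psi$, since $B_e\ge0$. Both Move and Reset then call Push until it returns a certificate.

**The cost.** Along a successful Push, every arc stays within $2\eta/\omega_e$ of $\tilde\xi_e$. The flow therefore remains feasible. By (A5), the change in $\Psi/\tau^2$ is at most

$$\gamma^\top\Delta+8\eta\sum_e\omega_e|\Delta_e|\le-q\eta+8\eta^2=-q^2/32 .$$

A stage thus has at most $32\,\mathrm{Drop}/(q^2\tau^2)$ successful pushes, and one unsuccessful push for each Move or Reset. Each loop ends because $\Psi$ is bounded below. Theorem 5 now gives (5) with $\chi=N^{o(1)}$, subject to the tameness check at the end of the proof.

**The witness.** Suppose Push returns a certificate. Give each arc the weight $\gamma_e+\omega_e/10$ in its forward direction and $-\gamma_e+\omega_e/10$ in its backward direction. There is no negative cycle. Shortest-path potentials, multiplied by $-\tau^2$ and shifted, therefore give node values $y$ with $y_0=0$ and

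$$\big|\gamma_e-(y_j-y_k)/\tau^2\big|\le\omega_e/10\quad\text{for every arc }e=(j,k).\tag{A6}$$

On the feature arc $(0,j)$ we have $\gamma_e=-\tilde x_j/\tau^2$, so (A6) says that $|\tilde x_j-y_j|\le\tau/10$. We also have $|\tilde x_j-x_j|\le\eta\tau$. These are the first two conditions of (4).

On a term arc, (A5) and (A6) give

$$|t_e/\tau^2-B_e'(\xi_e)|\le(0.1+4\eta)\omega_e\le\omega(\xi_e)/2 .$$

With $\omega^\pm$ evaluated at the true flow, this means

$$\tfrac12\omega^+-\tfrac32\omega^-\le t_e/\tau^2\le\tfrac32\omega^+-\tfrac12\omega^- .\tag{A7}$$

The quantity $\rho_e(t_e)-\xi_et_e$ equals $r^+t_e$ if $t_e\ge0$, and $r^-|t_e|$ otherwise. By (A7), it is at most

$$\tfrac32\tau^2(r^+\omega^++r^-\omega^-)=\tfrac32p\tau^2B_e\le\tfrac32\tau^2B_e .$$

Summing and using (A4),

$$\sum_e\rho_e(t_e)\le\langle z,y\rangle-c^\top\xi+\tfrac32\tau^2\sum_eB_e .\tag{A8}$$

The value of $h$ at the feature part of $y$ is at most the left side. Hence

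$$h(y)-\langle z,y\rangle+\psi\le\tfrac52\tau^2\sum_eB_e .\tag{A9}$$

**The choice of $p$.** All bounds in this paragraph are independent of $p\in(0,1]$. The capacities give tame bounds on $z$ and $c^\top\xi$. By (A2), $\|x\|$ and $\tau^2\sum_eB_e$ are then tame. So are the feature coordinates of $y$, which lie within $2\tau$ of $x$. Since $\rho_e(t)\ge\min(u_e,l_e)|t|$, inequality (A8) shows that every $t_e$ is tame.

Suppose $r^+\le r^-$; the other case is symmetric. Then $r^-\ge R/2$, so $\omega^-\le4/R$. By (A7),

$$R/r^+\le R\omega^+\le2R|t_e|/\tau^2+12 .$$

We can therefore compute in advance a tame number $Z'\ge3$, independent of $p$, such that $R/r^\pm\le Z'$ whenever Push returns a certificate. Enlarge $Z'$ so that this also holds at $\xi=0$, and set $p=1/\ln Z'$.

In all these states $(R/r^\pm)^p\le\exp(1)$, so $B_e\le6/p$. By (A9), the third condition of (4) holds with $\Gamma=15m/p=\tilde O(m)$. The initial requirement $\psi\le\Gamma\tau_0^2$ holds as well.

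**Tameness of the inputs to Theorem 5.** At all times, (A2) gives a tame bound on $B_e$. Hence $R/r^\pm\le B_e^{1/p}$ is tame, because $1/p=\tilde O(1)$. Also $\omega\ge1/R$ on term arcs. All gradients, lengths and inverse lengths are therefore tame. ∎

### A.6 Proof of Proposition 1

It is enough to implement Theorem 5 with $\chi_0=1$, $q=1/10$ and amortized time $O(\log d)$ per operation. The graph is a path, with at most two arcs between each of its nodes and node $0$. Weight the two directions of an arc by $\pm\gamma_e+q\omega_e$.

Every simple cycle leaves node $0$, follows an interval of the path in one direction, and returns. Build a segment tree on the path. For each interval and each direction, store:

- the weight of crossing the interval;
- the lightest walk from node $0$ to its last node;
- the lightest walk from its first node to node $0$;
- the lightest walk that leaves node $0$ and returns to it within the interval.

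Each entry, with its endpoints, is computed from the two children in constant time. The root gives a negative cycle if there is one. Going out and back along the same arc has positive weight, so it is never selected.

If there is no negative cycle, cycle decomposition gives the certificate. Otherwise scale the cycle so that $\gamma^\top\Delta=-q\eta$, which implies $\sum_e\omega_e|\Delta_e|\le\eta$. Computing the scale takes one range sum. Applying $\Delta$ takes one range addition and two point updates.

For the reports, give each arc the budget $\eta/\omega_e$ when it is refreshed. Subtract $|\Delta_e|$ by range addition, and find negative budgets by a minimum query. Each push adds at most $\eta$ to the total of $\omega_e|\Delta_e|$, and each report consumes at least $\eta$ of this total. So there are no more reports than pushes. ∎

### A.7 Proof of Proposition 2

We recall the proximal map of the sorted $\ell_1$ norm (Bogdan et al., 2015). Sort the coordinates by decreasing $|v_j|$, breaking ties arbitrarily, and let $\zeta_k=|v|_{(k)}-\lambda_k$. The coordinate of rank $k$ keeps its sign and receives the magnitude

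$$\max\{0,I_k\},\qquad I_k=\min_{k_1\le k}\ \max_{k_2\ge k}\ \frac{\zeta_{k_1}+\dots+\zeta_{k_2}}{k_2-k_1+1}.\tag{A10}$$

Here $I$ is the nonincreasing isotonic regression of $\zeta$. Equivalently, it lists the slopes of the least concave majorant of the prefix sums of $\zeta$. Hence, for $t\ge0$, the output magnitudes exceeding $t$ are exactly those of ranks $1,\dots,k(t)$, where

$$k(t)=\text{the smallest maximizer of }\sum_{i\le k}(\zeta_i-t)\text{ over }0\le k\le d.\tag{A11}$$

After negating and shifting the input sequences, it suffices to compute $\max_k(A_{r-k}+A'_k)$ for $r=0,\dots,2d$, where $A_0,\dots,A_d$ and $A'_0,\dots,A'_d$ are integers in $[0,U]$ and $U\ge1$. Put $A_i=-U-1$ for $i\notin[0,d]$. With $Y=7U$, define

$$\pi_i=Y(d+1-i)+A_{-i}-A_{1-i}\quad(i\le d),$$

$$\lambda_k=Y(d+1-k)-A'_k+A'_{k-1}\quad(1\le k\le d).$$

Both sequences are positive and decreasing.

In round $r$, let the entries of $v$ be $\pi_{1-r},\dots,\pi_{d-r}$. To pass to round $r+1$, replace the smallest entry by $\pi_{-r}$. This is one update, and we always know which coordinate has which rank. At the threshold $t=Yr$,

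$$\zeta_k-t=(A_{r-k}+A'_k)-(A_{r-k+1}+A'_{k-1}).$$

The sum in (A11) telescopes, so $k(t)$ maximizes $A_{r-k}+A'_k$. A padded entry gives a negative value and cannot be the maximizer.

Each output is zero or an average of at most $d$ integers. It is therefore either at most $t$ or at least $t+1/d$. Binary search over the ranks finds $k(t)$ with $O(\log d)$ reads of accuracy $1/(3d)$. In total we use $2d$ updates and $O(d\log d)$ reads. ∎

### A.8 Proof of Theorem 7

The function $h$ is the support function of a convex set contained in $[-\lambda_1,\lambda_1]^d$. Let $z=v-\mathsf{prox}_h(v)$, which is the projection of $v$ onto that set, and let $\psi=0$. This minorant is used only in the analysis. Projecting again after a Move cannot increase $\Psi$. With $y=x=\mathsf{prox}_h(v)$ we have $h(y)=\langle z,y\rangle$. It remains to answer reads to within $\tau$.

**Rounding.** On a region where the signs and the order of the magnitudes are fixed, (A10) is 1-Lipschitz in $\ell_\infty$. Any line segment splits into finitely many pieces lying in such regions, and $\mathsf{prox}_h$ is continuous. So $\mathsf{prox}_h$ is 1-Lipschitz in $\ell_\infty$ everywhere.

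Let $\hat v$ be $v$ with each magnitude rounded down to a multiple of $\tau/2$. Let $\tilde x$ be $\mathsf{prox}_h(\hat v)$ with each magnitude rounded up to such a multiple. Then $\|\tilde x-x\|_\infty\le\tau$.

From now on, measure $v$ and the weights in units of $\tau/2$. Before this change of units, (A2) gives $\|v\|_\infty\le\sqrt{2Z}+\lambda_1$. So the magnitudes of $\hat v$ are integers in $[0,U]$ for a tame $U$.

**The sorted array.** Keep these magnitudes in decreasing order, with pointers between coordinates and positions. To raise a magnitude by one, first swap its coordinate with the first coordinate of equal magnitude. To lower it, swap with the last one. The array stays sorted, and exactly one entry of $\zeta$ changes. A change $\Delta_j$ in the original units needs at most $2|\Delta_j|/\tau+1$ of these unit changes.

**Evaluating $k(t)$.** We use a balanced tree over the positions, in the manner of Overmars & van Leeuwen (1981). For an interval $J$, let $\Sigma_J=\sum_{i\in J}\zeta_i$. Let $H_J(t)$ be the maximum of $\sum(\zeta_i-t)$ over the prefixes of $J$, including the empty one. If $J$ has children $J_1$ and $J_2$, then

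$$H_J(t)=\max\big\{H_{J_1}(t),\ \Sigma_{J_1}-t|J_1|+H_{J_2}(t)\big\}.$$

The first expression has slopes at least $-|J_1|$, and the second has slopes at most $-|J_1|$. Their difference is therefore nondecreasing in $t$.

At $J$, store $\Sigma_J$ and the least integer $t\in[0,U]$ at which the first expression is at least the second. Store $U+1$ if there is none. For an integer $t$, one descent now computes $H_J(t)$ and its shortest maximizing prefix in $O(\log d)$ time. At the root, this gives $k(t)$.

Given correct children, bisection finds a stored threshold in $O(\log d\log U)$ time. A unit change affects $O(\log d)$ nodes, which we repair from the bottom up. A Reset rebuilds everything in $\tilde O(d)$ time.

By (A11), the rounded output magnitude at rank $k$ is the least integer $t\ge0$ with $k(t)<k$. Read finds it by bisection. A stage therefore costs $\tilde O(d+\mathrm{Ops}+\mathrm{Len}/\tau)$. ∎

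### A.9 Proof of Theorem 8 and Corollary 1

Combine Theorem 4 with Theorem 6, Proposition 1 and Theorem 7. It remains only to remove the signs in (2), which we do by the doubling device of Hochbaum et al. (1993).

Replace each variable $x_j$, including the auxiliary ones, by two variables $x_j^+$ and $x_j^-$. Let $x_0^\pm=0$. Replace term $e$ by

$$\rho_e\big(x_{j_e}^{\sigma_e}-x_{k_e}^{\sigma'_e}-c_e\big)+\rho_e\big(x_{k_e}^{-\sigma'_e}-x_{j_e}^{-\sigma_e}-c_e\big).$$

Let $F_0$ be the sum of the losses, the ridge term and the linear term, and replace it by $F_0(x^+)+F_0(-x^-)$. The new problem has the form (1) and contains only differences. Its parameters $N$ and $K$ are doubled.

The new objective is convex and invariant under $(x^+,x^-)\mapsto(-x^-,-x^+)$. Averaging a minimizer with its image gives a minimizer with $x^-=-x^+$. On that subspace, minimizing over the auxiliary variables gives $2F(x^+)$. By strong convexity, the feature part of the minimizer is unique, so it equals $(x^*,-x^*)$.

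We solve the doubled problem and return $x^+$. The distance bound carries over, and the bound on the objective follows from the tame Lipschitz constant, as in A.4. This proves Theorem 8.

For Corollary 1, add a ridge term with $\mu=\varepsilon/R^2$. It raises the optimal value by at most $\varepsilon/2$. Solving the new problem to accuracy $\varepsilon/2$ gives the claim. ∎
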